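# A Short Proof of the Oracle Property of the LASSO for Stochastic Frontier Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Horrace, Jung and Lee (2021) show that a sign-restricted adaptive LASSO recovers the efficient firms in a panel stochastic frontier model and has the oracle property. We give a short proof under their assumptions. The estimated frontier solves a scalar equation, and two inequalities applied to that equation classify all firms at once. Selection consistency then needs only one bound on the noise, which we derive from Davydov's covariance inequality. The proof does not order the firms, decompose the misclassification event, or use a Bernstein inequality for mixing processes.

Keywords: Panel Data, Stochastic Frontier, Adaptive LASSO, Selection Consistency, Strong Mixing.

# 1 Introduction

In a competitive market, many firms may operate on the production frontier. The fixed-effect estimator of Schmidt and Sickles (1984) nevertheless places, in general, only one firm there. Horrace, Jung and Lee (2021; HJL hereafter) obtain ties by penalizing the nonnegative firm inefficiencies with the adaptive LASSO of Zou (2006). Their main result is the oracle property: the efficient set is recovered with probability approaching one (w.p.a.1), and the estimators are asymptotically distributed as if that set were known.

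The proof in HJL has two demanding parts.[1] The first controls the time averages of both the inputs and the noise. It uses a three-part truncation and the Bernstein inequality of Merlevède, Peligrad and Rio (2009), in the form given by Su, Shi and Phillips (2016). The second expresses the estimated frontier through the *estimated* efficient set, so that every misclassified firm contaminates the formula. To control the contamination, HJL sort the inefficient firms, split the misclassification event into one piece per firm, introduce four auxiliary events, and apply their tail bounds again.

Related estimators have been studied elsewhere. She and Owen (2011) and Fan, Tang and Shi (2012) use the fact that profiling out $L_1$-penalized individual intercepts yields Huber's loss. The latter paper also obtains a closed form when the threshold lies between the largest error and the smallest large intercept, assuming that a vanishing fraction of the intercepts is nonzero. Kock (2013) studies the LASSO and the adaptive LASSO with sparse fixed effects, and separates the algebra from the probability of the event on which it holds. We borrow these ideas. The results themselves do not cover the present model, which combines an unpenalized frontier, sign restrictions, and a share of inefficient firms that may be close to one.

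Our simplification comes from the sign restriction. In the profiled equation, an inefficient firm can pull the frontier down by at most its own penalty weight, *whether or not it is classified correctly*. Misclassified firms therefore never need to be tracked, and the second part of HJL's proof reduces to a few deterministic lines. The first part also shrinks. The inputs need only a second-moment bound, and the noise is handled by Markov's inequality for a stopped product. Beyond elementary probability, the only result we quote is Davydov's covariance inequality.

Section 2 sets out the model and the estimator. Section 3 states the assumptions and results, and Section 4 concludes. The Appendix contains complete proofs.

[1] Numbering and comparisons refer to the June 2021 manuscript. A 2022 revision adds a result on tuning parameter selection, which is not treated here. The authors' online supplement opens with the same concentration lemma as the manuscript, but we have not compared the rest of it. We know of no proof by other authors.

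# 2 LASSO for Selecting Efficient Firms

## 2.1 Production function

For firms $i=1,\dots,N$ and periods $t=1,\dots,T$, log output is

$$y_{it}=\alpha_0+x_{it}'\beta_0+v_{it}-u_{0,i},\tag{1}$$

where $x_{it}$ is an input vector of fixed dimension and $v_{it}$ is noise. The inefficiencies $u_{0,i}\ge0$ are fixed parameters. Write

$$\mathcal S=\{i:u_{0,i}=0\},\qquad \delta=|\mathcal S|/N,\qquad \eta=\min_{i\in\mathcal S^c}u_{0,i}.$$

**Assumption 1** $\delta\to\delta_0\in(0,1)$.

Bars denote time averages, and $\tilde x_{it}=x_{it}-\bar x_i$. Let $\hat\beta$ be the least squares dummy variable (LSDV), or within, estimator. The LSDV firm effects are

$$\hat\alpha_i=\bar y_i-\bar x_i'\hat\beta=\alpha_0-u_{0,i}+e_i,\qquad\text{where}\quad e_i=\bar v_i-\bar x_i'(\hat\beta-\beta_0).\tag{2}$$

The LSDV frontier and inefficiencies are $\hat\alpha=\max_i\hat\alpha_i$ and $\hat u_i=\hat\alpha-\hat\alpha_i$.

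## 2.2 Adaptive LASSO estimation

Given $\lambda>0$, the estimator $(\hat\alpha(\lambda),\hat u_1(\lambda),\dots,\hat u_N(\lambda))$ minimizes

$$\sum_{i=1}^N\sum_{t=1}^T\big(y_{it}-x_{it}'\hat\beta-\alpha+u_i\big)^2+\lambda\sum_{i=1}^N\hat\pi_iu_i\tag{3}$$

over $\alpha\in\mathbb R$ and $u_1,\dots,u_N\ge0$, with weights $\hat\pi_i=\hat u_i^{-\gamma}$.[2] The weights are positive, so the criterion has compact sublevel sets and a minimizer exists. The selected set is $\hat{\mathcal S}=\{i:\hat u_i(\lambda)=0\}$.

We measure the penalty in units of inefficiency by setting

$$w_i=\frac{\lambda\hat\pi_i}{2T},\qquad \tau=\Big(\frac{\lambda}{2T}\Big)^{1/(\gamma+1)},\qquad\text{so that}\quad w_i=\tau\Big(\frac{\tau}{\hat u_i}\Big)^{\gamma}\ \text{ if }\hat u_i>0.\tag{4}$$

Thus $\tau$ is the level at which a firm's penalty $w_i$ equals its LSDV inefficiency.

[2] When $\hat u_i=0$, HJL form the weight from a small number such as $1/N$. Any positive weight is allowed here.

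# 3 Oracle Properties

All limits are taken as $(N,T)\to\infty$. The assumptions are those of HJL, with their numbering.

**Assumption 2** (1) (i) $E[v_{it}\mid x_{it},u_{0,i}]=0$, and the series $\{(x_{it},v_{it})\}_t$ of different firms are independent. (ii) Each series is strong mixing with coefficients $\alpha[h]\le c_\alpha\rho^h$, where $c_\alpha>0$ and $\rho\in(0,1)$. (iii) For some $q\ge4$, $E\|x_{it}\|^q$ and $E|v_{it}|^q$ are bounded uniformly in $i$ and $t$.

(2) (i) $\hat\beta-\beta_0=O_p((NT)^{-1/2})$. (ii) $NT^{1-q/2}(\log T)^{2q}\to0$. (iii) $\gamma>1$, $\lambda T^{-1/2}N^{1/2}\eta^{-\gamma}\to0$, and $\lambda T^{(\gamma-1)/2}(\log N)^{-2\gamma-1}\to\infty$.

The first lemma involves no probability. It solves (3) in closed form whenever $\tau$ separates the noise from the inefficiencies.

**Lemma 1** *Suppose $0<\delta<1$, $\gamma>0$ and*

$$2\max_i|e_i|\le\tau<\delta\eta/2.\tag{5}$$

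*Then every minimizer of (3) satisfies $\hat{\mathcal S}=\mathcal S$ and*

$$\hat\alpha(\lambda)-\alpha_0=\frac1{|\mathcal S|}\Big(\sum_{i\in\mathcal S}e_i-\sum_{i\in\mathcal S^c}w_i\Big).\tag{6}$$

*Moreover, for $i\in\mathcal S^c$,*

$$\hat u_i(\lambda)-u_{0,i}=\hat\alpha(\lambda)-\alpha_0-e_i-w_i\qquad\text{and}\qquad 0<w_i\le\tau(2\tau/\eta)^\gamma.\tag{7}$$

The second lemma bounds the left side of (5). The rate is the one HJL obtain, and only its proof differs.

**Lemma 2** *Under Assumption 2, $\max_i|e_i|\le5(\log N)/\sqrt T$ w.p.a.1.*

Together they give selection consistency, which is Theorem 1 of HJL.

**Theorem 1** *Under Assumptions 1 and 2, $\Pr(\hat{\mathcal S}=\mathcal S)\to1$.*

The proof gives somewhat more. Assumptions 1 and 2-(2)-(iii) can be replaced by the requirements $0<\delta<1$, $\gamma>0$ and

$$10(\log N)/\sqrt T\le\tau<\delta\eta/2.$$

Selection is then correct w.p.a.1 for all such $\lambda$ simultaneously. Given the rate for $\hat\beta$, the proof uses neither independence across firms nor mixing of the inputs.

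The limiting distributions require one further condition.

**Assumption 3** The following probability limits exist, with $H_0$ positive definite:

$$\bar x_{\mathcal S}=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\bar x_i\xrightarrow{p}\Upsilon_{\mathcal S},\qquad \hat H=\frac1{NT}\sum_{i,t}\tilde x_{it}\tilde x_{it}'\xrightarrow{p}H_0.$$

Put $A_i=T^{-1/2}\sum_tv_{it}$ and $G_i=T^{-1/2}\sum_t\Upsilon_{\mathcal S}'H_0^{-1}\tilde x_{it}v_{it}$.

(i) The averages of $A_i^2$, $G_i^2$ and $A_iG_i$ over $\mathcal S$, and the average of $G_i^2$ over $\mathcal S^c$, converge in probability to constants $\sigma^2_{\mathcal S_1}$, $\sigma^2_{\mathcal S_2}$, $\sigma_{\mathcal S_1\mathcal S_2}$ and $\sigma^2_{\mathcal S^c}$, respectively.

(ii) For each $i\in\mathcal S^c$, $A_i\xrightarrow{d}\mathcal N(0,\sigma_i^2)$. The sums

$$U=\frac{\sum_{i\in\mathcal S}A_i}{\sqrt{|\mathcal S|}},\qquad V=\frac{\sum_{i\in\mathcal S}G_i}{\sqrt{|\mathcal S|}},\qquad V^c=\frac{\sum_{i\in\mathcal S^c}G_i}{\sqrt{|\mathcal S^c|}}$$

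converge in distribution to $\mathcal N(0,\sigma^2_{\mathcal S_1})$, $\mathcal N(0,\sigma^2_{\mathcal S_2})$ and $\mathcal N(0,\sigma^2_{\mathcal S^c})$, respectively.

**Theorem 2** *Under Assumptions 1, 2 and 3,*

$$(i)\quad\sqrt{\delta NT}\,(\hat\alpha(\lambda)-\alpha_0)\xrightarrow{d}\mathcal N\Big(0,\ \sigma^2_{\mathcal S_1}+\delta_0^2\sigma^2_{\mathcal S_2}-2\delta_0\sigma_{\mathcal S_1\mathcal S_2}+\delta_0(1-\delta_0)\sigma^2_{\mathcal S^c}\Big),$$

$$(ii)\quad\sqrt T\,(\hat u_i(\lambda)-u_{0,i})\xrightarrow{d}\mathcal N(0,\sigma_i^2)\quad\text{for each }i\in\mathcal S^c.$$

This is Theorem 2 of HJL.[3] It follows from (6) and (7) by the same linearization that they use. Part (i) needs *joint* convergence of $U$ and $V$, which their proof takes from Assumption 3. Since the assumption lists only marginal limits, we verify in Lemma A.1 that joint convergence does follow. That lemma is unnecessary if Assumption 3-(ii) is read jointly.

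[3] We write $\delta_0$ for $\delta$ in the limit and correct two misprints. The manuscript has $\tilde x_{it}'$ for $\tilde x_{ik}'$ in the double sums defining $\sigma^2_{\mathcal S_2}$ and $\sigma^2_{\mathcal S^c}$, and $\sigma^2_{\mathcal S_1\mathcal S_2}$ for $\sigma_{\mathcal S_1\mathcal S_2}$ in the theorem.

# 4 Conclusion

The oracle property follows from the single comparison (5). When it holds, the LASSO selects exactly the efficient firms, and its frontier is their average LSDV effect less an explicit shrinkage term. Selection depends on the distribution of the data only through $\max_i|e_i|$, so extending it to other dependence or tail conditions requires replacing Lemma 2 alone.

# References

Catoni, O. (2012), 'Challenging the empirical mean and empirical variance: A deviation study', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **48**(4), 1148–1185.

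Davydov, Y. A. (1968), 'Convergence of distributions generated by stationary stochastic processes', *Theory of Probability and Its Applications* **13**(4), 691–696.

Fan, J., Tang, R. and Shi, X. (2012), Partial consistency with sparse incidental parameters. arXiv:1210.6950.

Hall, P. and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, Academic Press.

Horrace, W. C., Jung, H. and Lee, Y. (2021), LASSO for stochastic frontier models with many efficient firms. Manuscript, June 2021. Revised as Center for Policy Research Working Paper 248, Syracuse University, 2022.

Kock, A. B. (2013), Oracle inequalities for high-dimensional panel data models. arXiv:1310.8207.

McLeish, D. L. (1974), 'Dependent central limit theorems and invariance principles', *Annals of Probability* **2**(4), 620–628.

Merlevède, F., Peligrad, M. and Rio, E. (2009), 'Bernstein inequality and moderate deviations under strong mixing conditions', *IMS Collections: High Dimensional Probability* **V**, 273–292.

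Schmidt, P. and Sickles, R. C. (1984), 'Production frontiers and panel data', *Journal of Business and Economic Statistics* **2**(4), 367–374.

She, Y. and Owen, A. B. (2011), 'Outlier detection using nonconvex penalized regression', *Journal of the American Statistical Association* **106**(494), 626–639.

Su, L., Shi, Z. and Phillips, P. C. B. (2016), 'Identifying latent structures in panel data', *Econometrica* **84**(6), 2215–2264.

Zou, H. (2006), 'The adaptive lasso and its oracle properties', *Journal of the American Statistical Association* **101**(476), 1418–1429.

# A Appendix: Proofs

**Proof of Lemma 1** Since $\mathcal S$ is nonempty and every $u_{0,i}\ge0$, (2) and (5) give $|\hat\alpha-\alpha_0|\le\tau/2$. Hence $|\hat u_i-u_{0,i}|\le\tau$ for all $i$, and (4) gives the following.

- For $i\in\mathcal S$, we have $\hat u_i\le\tau$, so $\hat u_i\le w_i$. (This is trivial if $\hat u_i=0$.)
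- For $i\in\mathcal S^c$, we have $\hat u_i\ge\eta-\tau\ge\eta/2$, so $w_i\le\tau(2\tau/\eta)^\gamma\le\tau$.

Up to an additive constant, (3) equals $T\sum_i\{(\hat\alpha_i-\alpha+u_i)^2+2w_iu_i\}$. Take any minimizer and write $a=\hat\alpha(\lambda)$. Optimality in $u_i$ gives

$$\hat u_i(\lambda)=\max\{0,\ a-\hat\alpha_i-w_i\}.\tag{A.1}$$

Optimality in $\alpha$ gives $\sum_i(a-\hat\alpha_i-\hat u_i(\lambda))=0$, that is,

$$\sum_{i=1}^N\min\{a-\hat\alpha_i,\ w_i\}=0.\tag{A.2}$$

(i) *Efficient firms.* We have $a\le\hat\alpha$, since otherwise every term of (A.2) would be positive. For $i\in\mathcal S$, it follows that $a-\hat\alpha_i\le\hat u_i\le w_i$. Thus $\hat u_i(\lambda)=0$, and the $i$th term of (A.2) equals $a-\hat\alpha_i=a-\alpha_0-e_i$.

(ii) *Inefficient firms.* Each remaining term of (A.2) is at most $w_i$. Therefore

$$a-\alpha_0\ \ge\ \frac1{|\mathcal S|}\Big(\sum_{i\in\mathcal S}e_i-\sum_{i\in\mathcal S^c}w_i\Big)\ \ge\ -\frac\tau2-\frac{1-\delta}{\delta}\,\tau.\tag{A.3}$$

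For $i\in\mathcal S^c$, this gives

$$a-\hat\alpha_i-w_i=u_{0,i}+(a-\alpha_0)-e_i-w_i\ \ge\ \eta-\tau-\frac\tau\delta\ \ge\ \eta-\frac{2\tau}\delta\ >\ 0.$$

By (A.1), $\hat u_i(\lambda)>0$ and (7) holds. Each term of (A.2) with $i\in\mathcal S^c$ thus equals $w_i$, so the first inequality in (A.3) is an equality. This is (6). ■

**Proof of Lemma 2** Let $\|\cdot\|_r$ be the $L_r$ norm, and let $C$ denote constants that do not depend on $i$, $N$ or $T$. We use the inequality of Davydov (1968) (see Hall and Heyde, 1980, Corollary A.2). If $X$ is a function of a firm's data up to some period $t$, and $Y$ is a function of its data from period $t+h$ on, then

$$|\operatorname{Cov}(X,Y)|\le8\,\alpha[h]^{1/4}\|X\|_4\|Y\|_2.\tag{A.4}$$

In particular $|E[v_{it}v_{is}]|\le C\rho^{|t-s|/4}$, so for every set $I$ of periods,

$$E\Big(\sum_{t\in I}v_{it}\Big)^2\le C|I|.\tag{A.5}$$

Fix $i$ and cut $\{1,\dots,T\}$ into consecutive blocks of length $m=\lceil(\log T)^2\rceil$, the last possibly shorter. Choose either the odd or the even blocks, and choose a sign. Let $B_1,\dots,B_n$, with $n\le T$, be the sums of $\pm v_{it}/\sqrt T$ over the chosen blocks. By (A.5) and Minkowski's inequality,

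$$EB_k=0,\qquad \sum_kEB_k^2\le C,\qquad \|B_k\|_q\le Cm/\sqrt T\le C.$$

Multiply the positive factors $1+B_k+B_k^2$ in order, and stop once the product exceeds $N^2$.[4] That is, put $Z_0=1$ and

$$Z_k=Z_{k-1}+W_k(B_k+B_k^2),\qquad W_k=Z_{k-1}\mathbf 1\{Z_{k-1}\le N^2\}.$$

Then $0\le W_k\le\min\{Z_{k-1},N^2\}$, and $W_k$ depends only on periods at least $m$ before those in $B_k$. Also $\|B_k+B_k^2\|_2\le C$, because $q\ge4$. Hence (A.4) gives

$$EZ_k\le(1+EB_k^2)\,EZ_{k-1}+CN^2\rho^{m/4}.$$

Iterating, we obtain

$$EZ_n\le\exp\Big(\sum_kEB_k^2\Big)\big(1+CTN^2\rho^{m/4}\big)\le C.$$

The last step holds because $N=O(T^{q/2})$, while $\rho^{m/4}$ decays faster than every power of $T$.

If $Z_n\le N^2$, the product was never stopped. If in addition every $B_k\le1$, then $\exp(\sum_kB_k)\le Z_n\le N^2$, since $e^b\le1+b+b^2$ for all $b\le1$. By Markov's inequality and Assumption 2-(2)-(ii),

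$$\begin{aligned}\Pr\Big(\sum_kB_k>2\log N\Big)&\le\Pr(Z_n>N^2)+\sum_k\Pr(B_k>1)\\&\le CN^{-2}+CT^{1-q/2}(\log T)^{2q}=o(N^{-1}).\end{aligned}$$

A union bound over the $4N$ choices of firm, parity and sign gives

$$\max_i\sqrt T\,|\bar v_i|\le4\log N\quad\text{w.p.a.1.}\tag{A.6}$$

Finally, $\max_i\|\bar x_i\|^2\le\sum_i\|\bar x_i\|^2=O_p(N)$. By Assumption 2-(2)-(i), $\max_i|\bar x_i'(\hat\beta-\beta_0)|=O_p(T^{-1/2})$, which is at most $(\log N)/\sqrt T$ w.p.a.1. ■

[4] Alternating blocks go back to Bernstein, and stopping a nonnegative product is the device behind Ville's maximal inequality. A positive quadratic is used in place of the exponential by Catoni (2012).

**Proof of Theorem 1** By (4) and Assumption 2-(2)-(iii),

$$\Big(\frac{\sqrt T\,\tau}{\log N}\Big)^{\gamma+1}=\frac{\lambda T^{(\gamma-1)/2}}{2(\log N)^{\gamma+1}}\to\infty,\qquad \sqrt{NT}\,\tau\Big(\frac\tau\eta\Big)^\gamma=\frac{\lambda\sqrt N}{2\sqrt T\,\eta^\gamma}\to0.\tag{A.7}$$

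The first limit and Lemma 2 give $2\max_i|e_i|\le\tau$ w.p.a.1. The first limit also gives $\sqrt{NT}\,\tau\to\infty$, so the second forces $\tau/\eta\to0$. Since $\delta\to\delta_0>0$, (5) holds w.p.a.1, and Lemma 1 applies. ■

**Proof of Theorem 2** As just shown, (6) and (7) hold w.p.a.1. By (7) and (A.7), $\max_{i\in\mathcal S^c}w_i=o_p((NT)^{-1/2})$. Put $D=\sqrt{NT}(\hat\beta-\beta_0)=O_p(1)$. Then (6) becomes

$$\sqrt{\delta NT}\,(\hat\alpha(\lambda)-\alpha_0)=U-\sqrt\delta\,\bar x_{\mathcal S}'D+o_p(1).$$

The normal equations for $\hat\beta$ read $\hat HD=(NT)^{-1/2}\sum_{i,t}\tilde x_{it}v_{it}$. Hence

$$\bar x_{\mathcal S}'D=\Upsilon_{\mathcal S}'H_0^{-1}\hat HD+o_p(1)=\sqrt\delta\,V+\sqrt{1-\delta}\,V^c+o_p(1),$$

and therefore

$$\sqrt{\delta NT}\,(\hat\alpha(\lambda)-\alpha_0)=U-\delta V-\sqrt{\delta(1-\delta)}\,V^c+o_p(1).$$

The pair $(U,V)$ is asymptotically normal with covariance $\sigma_{\mathcal S_1\mathcal S_2}$ (Lemma A.1 below), and it is independent of $V^c$. This proves (i).

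For $i\in\mathcal S^c$, part (i), (7) and $\bar x_i=O_p(1)$ give $\sqrt T(\hat u_i(\lambda)-u_{0,i})=-A_i+O_p(N^{-1/2})$. This proves (ii). ■

The last lemma concerns only the reading of Assumption 3 and does not involve the LASSO.

**Lemma A.1** *Under Assumptions 1, 2 and 3, $(U,V)$ converges in distribution to a centered normal vector with variances $\sigma^2_{\mathcal S_1}$, $\sigma^2_{\mathcal S_2}$ and covariance $\sigma_{\mathcal S_1\mathcal S_2}$.*

**Proof of Lemma A.1** We adapt the product method of McLeish (1974). Fix real $s$ and $r$, and let $\mathrm i=\sqrt{-1}$. For $j\in\mathcal S$, put $a_j=sA_j/\sqrt{|\mathcal S|}$, $g_j=rG_j/\sqrt{|\mathcal S|}$ and $\psi_j=Ee^{\mathrm ig_j}$. Define

$$R=\prod_{j\in\mathcal S}\big(e^{\mathrm ig_j}+\mathrm ia_j\big)=e^{\mathrm irV}\prod_{j\in\mathcal S}\big(1+\mathrm ia_je^{-\mathrm ig_j}\big).$$

By independence and $Ea_j=0$,

$$ER=\prod_j\psi_j=Ee^{\mathrm irV}\to e^{-r^2\sigma^2_{\mathcal S_2}/2}.$$

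In particular, eventually no $\psi_j$ vanishes. Separating mean and variance, and using $2-z\le1/z$ for $z>0$,

$$E|e^{\mathrm ig_j}+\mathrm ia_j|^2\le|\psi_j|^2+2(1-|\psi_j|^2)+2Ea_j^2\le|\psi_j|^{-2}(1+2Ea_j^2).$$

Thus $E|R|^2\le|ER|^{-2}\exp(2\sum_jEa_j^2)$, which is bounded by (A.5).

Uniformly over real $a$ and $g$ with $|a|\le1/2$,

$$\log(1+\mathrm iae^{-\mathrm ig})=\mathrm ia+ag+a^2/2+O\big(|a|(a^2+g^2)\big).$$

By (A.6), $\max_j|a_j|=o_p(1)$. Summing the expansion over $j$ and applying Assumption 3-(i) gives

$$R=e^{\mathrm i(sU+rV)}\exp\big(sr\sigma_{\mathcal S_1\mathcal S_2}+s^2\sigma^2_{\mathcal S_1}/2\big)+o_p(1).$$

The remainder is bounded in $L_2$, so its expectation tends to zero. Taking expectations,

$$Ee^{\mathrm i(sU+rV)}\to\exp\Big(-\tfrac12s^2\sigma^2_{\mathcal S_1}-sr\sigma_{\mathcal S_1\mathcal S_2}-\tfrac12r^2\sigma^2_{\mathcal S_2}\Big),$$

which is the characteristic function of the stated limit. ■
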